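# Private Nearest-Neighbour Recommendation for All Users at Once, in Any Metric Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

User-based collaborative filtering recommends to each user what her $k$ nearest neighbours like. One person can be a neighbour of all $n$ users, so her privacy loss accumulates over their lists, and composition requires $k$ of order $\sqrt n$. We show that this accumulation disappears if neighbours may be $2+\eta$ times farther away than the $k$-th nearest one.

For any metric on user profiles, we efficiently construct neighbour weights of size at most $2/k$. Deleting one user changes the weights of all the others by only $O_\eta(1/k)$, measured as a sum of squared total variation distances. All users in the data can therefore be served in one batch under joint $(\epsilon,\delta)$-differential privacy, with error $O_\eta(\sqrt{\ln(1/\delta)}\,\ln|I|/(\epsilon\sqrt k))$ for one item each from a catalogue $I$. The bound involves neither $n$ nor any dimension.

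We also prove lower bounds for worst-case finite metric spaces, when $k\le n/3$ and $\delta$ is at most a small multiple of $1/k$. Any distance factor below $2$ forces $k=\Omega(\sqrt n/\epsilon)$. Any constant factor forces $k=\Omega(1/\epsilon^2)$. Publishing a private model cannot achieve any prescribed factor.

**Keywords:** Collaborative Filtering, Nearest Neighbours, Sybil Attack, Joint Differential Privacy

## 1. INTRODUCTION

A neighbourhood recommender finds people who resemble a given user and suggests the items they rated highly. Its appeal is that a small group with a shared taste can be served well inside an enormous population.

The same feature endangers privacy. An attacker can register accounts that resemble a victim and read the victim's ratings from the lists those accounts receive [2].

Zhu and Sun [1] proposed to randomize the choice of items and leave the data unperturbed, with the aim of avoiding accumulated error. Their guarantee covers the list of one user. A real system serves everybody, and an attacker may see almost every list. Composition over $n$ lists drowns out any group much smaller than $\sqrt n$. The question left by their proposal is whether small neighbourhoods can survive when everybody is served.

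This paper answers that question for similarities given by a metric. Let $r_k(u)$ be the distance from $u$ to her $k$-th nearest neighbour. Informally, a recommender has *stretch* $c$ if it follows the opinion of the users within distance $c\,r_k(u)$. Definition 4 states a weak form of this requirement: when those users nearly all agree, $u$ should get their choice. The table gives the neighbourhood size needed for it.

| Recommender | Stretch | Sufficient $k$, every metric | Necessary $k$, some finite metric |
|---|---|---|---|
| Jointly private | $c>2$ | $O_c(\ln(1/\delta)/\epsilon^2)$ | $\Omega(1/(c\epsilon)^2)$ |
| Jointly private | $1\le c<2$ | $O(\sqrt{n\ln(1/\delta)}/\epsilon)$ | $\Omega(\sqrt n/\epsilon)$ |
| Published private model | any $c\ge1$ | none | no $k$ works |

Here $\epsilon\le1$, and the negative results assume $k\le n/3$ and $\delta\le1/(300ck)$. All requesters belong to the data and are served in one batch. We do not settle the case $c=2$.

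The main result is the upper bound in the first row. It rests on a deterministic fact about metric spaces (Theorem 3): approximate nearest neighbours can be weighted so that one point has little influence on all the neighbourhoods together. This fact also lets any purely private algorithm be run on every user's neighbourhood at a cost independent of $n$ (Theorem 5).

The idea is that many users who are close to one victim are within twice that distance of each other, so they can serve as one another's neighbours. The difficulty is to reroute them stably. Deleting one user changes who is overused, which changes other users' choices, and this cascade may cross arbitrarily many distance scales. We let each user's contribution decay as a power of her past use, and show that the cascade then contracts.

Section 1.1 reviews earlier work and Section 2 fixes notation. Section 3 gives the algorithm and its analysis, Section 4 proves the lower bounds, and Section 5 concludes.

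### 1.1 Related Work

McSherry and Mironov [3] publish noisy covariances, from which users compute their own predictions. T. Zhu et al. [4] select neighbours privately, and ReuseKNN [5] reuses neighbours so that fewer people need protection. The user-based algorithm of [1] applies the exponential mechanism to a similarity-weighted sum over a sample of the population. Its error bound for one list contains a term of order $\sqrt{n\ln n}/\epsilon$, in units of one user's vote. We keep the exponential mechanism and change the weights.

The closest algorithms come from private prediction [6]. Private-kNN [7] pays for its queries by composition. Ind-KNN [8] retires a record when its individual budget is spent, so privacy persists but accuracy can deteriorate. Both Ind-KNN and private everlasting prediction [9] turn earlier queries into data, an idea related to our rerouting. The accuracy guarantee in [9] concerns identically distributed queries labelled by a concept class.

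Private near-neighbour counting [10] uses Euclidean structure and has error growing with $n$. FriendlyCore [11] works in general metrics and extracts one dominant cluster. For arbitrary metrics and inputs, we know of no earlier guarantee for all users that improves on the $\sqrt n$ of composition.

Joint privacy is due to Kearns et al. [12], and the billboard model of published objects to Hsu et al. [13]. Aliakbarpour et al. [14] separate these models for indexed estimation and classification. We use their observation that a private billboard must also work for a user who was absent from its input. A recent separation of online and private learning by random graphs [15] is also close to our billboard bound. Our bound concerns neighbourhood recommendation and holds for arbitrarily large stretch.

Stone's lemma [16] bounds the number of neighbourhoods containing a point, with a constant exponential in the dimension. Theorem 3 can be read as a dimension-free substitute that also controls indirect influence. Its first step softens the greedy edge insertion of Day, Li and Lyu [17], and its analysis uses a Hardy-type inequality. The lower bounds combine the fingerprinting method [18, 19, 20] with a theorem of Solecki [21].

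## 2. PRELIMINARIES

There is a set $U$ of $n$ users with public identifiers, and a set $I$ of items. The *record* of user $u$ consists of a profile $x_u$ in a public metric space $\mathcal X$ and a rating row $M_u\in[0,R]^I$. Both parts are private, and the profile may be a function of the row.

We write $d(u,w)$ for the distance between $x_u$ and $x_w$. Then $r_k(u)$ is the $k$-th smallest of the numbers $d(u,w)$, $w\ne u$. For probability vectors, $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/e$.

### 2.1 Differential Privacy

Two random variables are *$(\epsilon,\delta)$-close* if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. An algorithm is $(\epsilon,\delta)$-differentially private [24] if replacing one record gives $(\epsilon,\delta)$-close outputs.

**Definition 1 (Joint Privacy [12]).** A recommender is *jointly $(\epsilon,\delta)$-private* if, whenever two inputs differ only in the record of a user $v$, the tuples of outputs given to all users other than $v$ are $(\epsilon,\delta)$-close.

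Thus $v$ is protected even if the attacker owns every other account.

**Definition 2 (Billboard [13]).** A *billboard recommender* publishes one $(\epsilon,\delta)$-differentially private object. Each user computes her output from this object, her own record and fresh randomness.

### 2.2 Exponential Mechanism

**Theorem 1 (Exponential Mechanism [23]).** *Draw an item from a subset of $I$ with probability proportional to $\exp(\lambda q(i))$. Changing each score by at most $\tau$ changes each probability by a factor of at most $e^{2\lambda\tau}$. With probability at least $1-\beta$, the score drawn is within $\ln(|I|/\beta)/\lambda$ of the best available score.*

**Theorem 2 (Composition [22]).** *Consider two finite random sequences. Suppose that, given any common prefix, their $j$-th terms are $(\epsilon_j,0)$-close. If*
$$\sum_j\epsilon_j^2\le\frac{\epsilon^2}{4\ln(1/\delta)},$$
*then the sequences are $(\epsilon,\delta)$-close.*

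Indeed, the bound in [22] is $a+2\sqrt{a\ln(1/\delta)}$ with $a=\frac12\sum_j\epsilon_j^2$, and here this is at most $\epsilon$. Theorem 2 concerns one pair of distributions, so the $\epsilon_j$ may depend on the two inputs being compared.

## 3. PROTECTION FOR ALL USERS OF A USER-BASED RECOMMENDER

### 3.1 Nearest Neighbours and Inference Attack

The ordinary rule gives weight $1/k$ to each of the $k$ nearest neighbours. Suppose that a victim is a neighbour of everybody, for instance because the other accounts are sybils. Deleting her moves every weight vector by $1/k$, so the squared changes add up to about $n/k^2$. By Theorem 2, this sum determines the noise. We will reduce it to $O_\eta(1/k)$.

### 3.2 Quality and Sensitivity

Fix an integer $k\ge20$ and $0<\eta\le1$. Put
$$K=20\sqrt{\frac{\ln(6/\eta)}{\eta}},\qquad
G(\rho,\ell)=\min\Big\{1,\ \max\Big\{0,\ \frac2\eta\Big(\frac\rho\ell-2\Big)-1\Big\}\Big\}.$$
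The ramp $G$ is $0$ for $\rho\le(2+\eta/2)\ell$ and is $1$ for $\rho\ge(2+\eta)\ell$.

A user collects weight in two ways. In an *exchange*, two users give weight to each other, and one who has already exchanged much gives little. A *gift* is never reduced in this way, but it begins only after the search radius exceeds twice the distance to the giver.

> **Algorithm 1: Stable Neighbours**
>
> **Input:** the distances among at least $k+1$ users.
>
> **Step 1 (exchanges).** Set $Z_u=1$ for all $u$. Process the unordered pairs by increasing distance, breaking ties lexicographically by identifiers. For the pair $\{u,w\}$, set
> $$h_{uw}=Z_w^{-2/3}/k,\qquad h_{wu}=Z_u^{-2/3}/k.$$
> Then add $h_{uw}$ to $Z_u$ and $h_{wu}$ to $Z_w$.
>
> **Step 2 (sweep).** Start with all $\chi_{uw}=0$ and increase a radius $\rho$ continuously from $0$. Pause whenever $\rho$ equals a pairwise distance. During the pause, take the pairs at that distance one at a time, in the order of Step 1, and raise $\chi_{uw}=\chi_{wu}$ continuously from $0$ to $1$. At each moment, the *ledger* of $u$ is the vector $L_u$ with entries
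> $$L_{uw}=\chi_{uw}h_{uw}+G(\rho,d(u,w))/k,\qquad w\ne u.\tag{1}$$
>
> **Output:** for each $u$, the value $W_u$ of $L_u$ at the first moment when $\|L_u\|_1=1$.

We call this moment the *stopping moment* of $u$, and denote its radius by $\rho_u$. The sweep continues for everyone else, and $u$ still contributes to their ledgers.

Zero distances between distinct users are first replaced by a number $\iota>0$ smaller than one third of every positive distance. This preserves the triangle inequality. The output does not depend on $\iota$, since these pairs are finished by radius $3\iota$, before any other pair starts. We can therefore use the same $\iota$ when comparing two inputs, and we assume positive distances in the analysis.

**Theorem 3 (Stable Neighbourhoods).** *For every metric, $k\ge20$ and $0<\eta\le1$, Algorithm 1 uses $O(n^2\log n)$ real operations and distance evaluations. It returns probability vectors $W_u$ with the following properties.*

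*(a) If $W_{uw}>0$, then $d(u,w)\le(2+\eta)r_k(u)$.*

*(b) Every weight is at most $2/k$.*

*(c) Suppose that $n\ge k+2$. Let $W^{-v}$ be the output after deleting any user $v$, extended by zero at $v$. Then*
$$\sum_{u\ne v}\mathrm{TV}(W_u,W_u^{-v})^2\le\frac{K^2}{k}.$$

*Proof of the running time, (a) and (b).* Step 1 sorts the pairs. Each ledger sum is piecewise linear with $O(n)$ breakpoints, so one further sort and scan per user finds the stopping moment.

At radius $(2+\eta)r_k(u)$, the gifts from the $k$ nearest neighbours already total $1$. Hence $\rho_u\le(2+\eta)r_k(u)$, and only users within distance $\rho_u$ appear in $W_u$. If $r_k(u)$ was zero before the replacement, then $\rho_u\le3\iota$, so (a) holds for the original distances too. Finally, each term of (1) is at most $1/k$. ∎

Part (c) is proved in Section 3.4.

**Definition 3 (Quality Function).** The quality of item $i$ for user $u$ is
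$$q(u,i)=\sum_{w\ne u}W_{uw}M_{wi}/R\ \in[0,1].$$

### 3.3 Jointly Private Recommender Algorithm

> **Algorithm 2: Private Stable-Neighbour Recommendation (DP-SN)**
>
> **Input:** $n\ge k+2$ records and a list length $m$. Each user has at least $m$ candidate items, determined by her own record.
>
> 1. Compute $W$ by Algorithm 1.
> 2. Set $\lambda=\dfrac{\epsilon\sqrt k}{8K\sqrt{m\ln(1/\delta)}}$.
> 3. Independently for each user $u$, draw $m$ candidates without replacement. In each draw, choose a remaining item $i$ with probability proportional to $\exp(\lambda q(u,i))$.
>
> **Output:** to each user, her own list. The weights remain secret.

### 3.4 Analysis of Sensitivity

Fix $v$. We remove her gradually. For $s\in[0,1]$, run Algorithm 1 with everything that $v$ *gives* multiplied by $s$, both in the exchanges of Step 1 and in the gifts. The order of the pairs and the schedule of $\rho$ and $\chi$ do not depend on $s$.

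For $u\ne v$, the ledger always reaches sum $1$, because $n\ge k+2$. Call the result $W_u(s)$. Then $W_u(1)=W_u$ and $W_u(0)=W_u^{-v}$.

Write $w'<_uw$ if the pair $\{u,w'\}$ is processed before $\{u,w\}$. Let $z_{uw}$ be the value of $Z_u$ just before $\{u,w\}$ is processed. With $s_v=s$ and $s_w=1$ for $w\ne v$, we have
$$h_{uw}=\frac{s_w\,z_{wu}^{-2/3}}{k},\qquad z_{uw}=1+\sum_{w'<_uw}h_{uw'}.\tag{2}$$
These are smooth functions of $s$, and a dot will denote a derivative in $s$.

If $\chi_{uw}>0$ at the stopping moment of $u\ne v$, all earlier exchanges of $u$ are fully entered in a ledger of sum $1$. Hence, at that moment,
$$\chi_{uw}>0\quad\Longrightarrow\quad z_{uw}\le2.\tag{3}$$

**Lemma 1 (Tail Sums).** *For $1<p\le5/3$ and distinct users $u,w_0$,*
$$\sum_{w\ge_uw_0}h_{uw}z_{uw}^{-p}\le\frac{1.1}{p-1}\,z_{uw_0}^{1-p}.$$

*Proof.* The intervals $[z_{uw},z_{uw}+h_{uw}]$ are consecutive and start at $z_{uw_0}$. Since $h_{uw}\le1/20$ and $z_{uw}\ge1$, each point $z$ of such an interval satisfies $z_{uw}^{-p}\le1.05^pz^{-p}\le1.1z^{-p}$. Integrate over $z\ge z_{uw_0}$. ∎

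For $u\ne v$, let $b_u=z_{vu}^{-2/3}/k$, so that $h_{uv}=sb_u$. Lemma 1, applied to $v$ with $p=4/3$, gives
$$\sum_{u\ne v}b_u^2z_{uv}^{-2/3}=\frac1k\sum_{u\ne v}h_{vu}z_{vu}^{-4/3}\le\frac{3.3}{k}.\tag{4}$$

This controls the direct effect of the exchanges with $v$. For the indirect effect, define on ordered pairs of distinct users
$$\Delta_{uw}=\frac{\dot z_{uw}}{z_{uw}},\qquad
\mu_{uw}=s_uh_{uw}z_{uw}^{-2/3}=\frac{s_us_w(z_{uw}z_{wu})^{-2/3}}{k},$$
and let $\|f\|_\mu^2=\sum_{u\ne w}\mu_{uw}f_{uw}^2$. The essential property is the symmetry $\mu_{uw}=\mu_{wu}$.

**Lemma 2 (The Cascade Contracts).** *For every $s$, $\|\Delta\|_\mu\le17/\sqrt k$.*

*Proof.* Differentiating (2) gives
$$\dot h_{uw}=b_u\mathbf 1[w=v]-\tfrac23h_{uw}\Delta_{wu},\tag{5}$$
where the first term is absent for $u=v$. Therefore $\Delta=\sigma-\frac23A\Delta$, where
$$(Af)_{uw}=\frac1{z_{uw}}\sum_{w'<_uw}h_{uw'}f_{w'u},$$
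and $\sigma_{uw}$ equals $b_u/z_{uw}$ if $u\ne v$ and $v<_uw$, and is zero otherwise.

The coefficients in $(Af)_{uw}$ sum to at most $1$. By Cauchy–Schwarz and then Lemma 1 with $p=5/3$,
$$\begin{aligned}
\|Af\|_\mu^2
&\le\sum_u s_u\sum_{w'\ne u}h_{uw'}f_{w'u}^2\sum_{w>_uw'}h_{uw}z_{uw}^{-5/3}\\
&\le1.65\sum_{u\ne w'}\mu_{uw'}f_{w'u}^2
=1.65\,\|f\|_\mu^2.
\end{aligned}$$
The last equality uses the symmetry of $\mu$. Since $\frac23\sqrt{1.65}<\frac67$, it follows that $\|\Delta\|_\mu\le7\|\sigma\|_\mu$.

Finally, $z^{-8/3}\le z^{-5/3}$ for $z\ge1$. So Lemma 1 and (4) give
$$\|\sigma\|_\mu^2=\sum_{u\ne v}b_u^2\sum_{w>_uv}h_{uw}z_{uw}^{-8/3}
\le1.65\sum_{u\ne v}b_u^2z_{uv}^{-2/3}\le\frac{5.5}{k}.$$
The lemma follows from $7\sqrt{5.5}<17$. ∎

The exponent $2/3$ serves two purposes. It exceeds $1/2$, which makes (4) converge. It is below $1$, which gives the contraction.

We next bound the gifts from $v$. This is the only part of the analysis that uses the triangle inequality. For $u\ne v$, let $g_u=G(\rho_u,d(u,v))$, where $\rho_u$ is the stopping radius in the run with parameter $s$.

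**Lemma 3 (Few Gifts Are Taken).** *For every $s$,*
$$\sum_{u\ne v}g_u^2\le49k\,\frac{\ln(6/\eta)}{\eta}.$$

*Proof.* List the users with $g_u>0$ as $u_1,u_2,\dots$, with $\ell_i=d(u_i,v)$ nondecreasing. By the definition of $G$, we have $\rho_{u_i}>(2+\eta/2)\ell_i$.

*One scale.* Fix $\ell>0$, and let $Q$ consist of the listed users with $\ell\le\ell_i\le(1+\eta/4)\ell$. Distinct $u,w\in Q$ satisfy
$$d(u,w)\le(2+\eta/2)\ell<\min(\rho_u,\rho_w).$$
Their exchange is therefore fully entered before either of them stops. By (3) we have $z_{wu}\le2$, and so $h_{uw}\ge2^{-2/3}/k$. The stopped ledger of $u$ has sum $1$, which gives $|Q|\le1+2^{2/3}k\le2k$. Consequently, whenever both indices occur,
$$\ell_{i+2k}>(1+\eta/4)\,\ell_i.\tag{6}$$

*Many scales.* Suppose that $4kj\le i<4k(j+1)$ for an integer $j\ge1$, and put $\zeta=(1+\eta/4)^{-j}$. By (6), each of $u_1,\dots,u_{2kj}$ is within $\zeta\ell_i$ of $v$, and hence within $(1+\zeta)\ell_i$ of $u_i$.

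The function $G$ is nondecreasing and $(2/\eta)$-Lipschitz in the ratio $\rho/\ell$, and it is constant once that ratio reaches $3$. Therefore
$$G(\rho,(1+\zeta)\ell)\ge G(\rho,\ell)-6\zeta/\eta.$$
Each of those $2kj$ users thus contributes at least $(g_{u_i}-6\zeta/\eta)/k$ to the stopped ledger of $u_i$. This ledger has sum $1$, and $g_{u_i}\le1$, so
$$g_{u_i}\le\frac1{2j}+a_j,\qquad a_j=\min\Big\{1,\ \frac6\eta(1+\eta/4)^{-j}\Big\}.$$
For $i<4k$ we use $g_{u_i}\le1=a_0$.

*Summation.* Put $E=\ln(6/\eta)/\eta\ge\ln6$. Since $\ln(1+\eta/4)\ge\eta/5$, at most $1+5E$ of the $a_j$ equal $1$. The squares of the others sum to at most $\sum_{j\ge0}(1+\eta/2)^{-j}=1+2/\eta$. Hence $\sum_ja_j^2\le8E$.

Each $j$ corresponds to at most $4k$ indices. Minkowski's inequality now gives
$$\Big(\sum_ug_u^2\Big)^{1/2}\le\sqrt{4k}\Big(\frac{\pi}{\sqrt{24}}+\sqrt{8E}\Big)\le7\sqrt{kE}.\qquad∎$$

*Proof of Theorem 3(c).* Fix $u\ne v$ and parameters $s,s'$. Let $L$ and $L'$ be the ledgers of $u$ in these two runs, both taken at her stopping moment for $s$. Thus $L=W_u(s)$.

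Ledgers increase coordinatewise during the sweep, so
$$\|W_u(s')-L'\|_1=\big|1-\|L'\|_1\big|\le\|L-L'\|_1.$$
It follows that $\mathrm{TV}(W_u(s),W_u(s'))\le\|L-L'\|_1$. The $h_{uw}$ are smooth on $[0,1]$ and $\chi,G$ are bounded, so $W_u(s)$ is Lipschitz.

Let $s'\to s$ and use (5). For almost every $s$ we obtain
$$\tfrac12\|\dot W_u\|_1\le\chi_{uv}b_u+\frac23\sum_{w\ne u}\chi_{uw}h_{uw}|\Delta_{wu}|+\frac{g_u}{k},\tag{7}$$
with $\chi$ evaluated at the stopping moment of $u$. We bound the Euclidean norm of each term over $u\ne v$.

By (3) and (4), the first term has norm at most $(2^{2/3}\cdot3.3/k)^{1/2}\le2.3/\sqrt k$.

For the second term, $\sum_w\chi_{uw}h_{uw}\le1$. So Cauchy–Schwarz and (3) give
$$\Big(\sum_w\chi_{uw}h_{uw}|\Delta_{wu}|\Big)^2\le2^{2/3}\sum_w\mu_{uw}\Delta_{wu}^2.$$
By the symmetry of $\mu$ and Lemma 2, this term has norm at most $\frac23\cdot2^{1/3}\cdot17/\sqrt k\le14.3/\sqrt k$.

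By Lemma 3, the third term has norm at most $7\sqrt{E/k}$.

The total is at most $(16.6+7\sqrt E)/\sqrt k\le20\sqrt{E/k}=K/\sqrt k$. Integrating over $s\in[0,1]$ and applying Minkowski's integral inequality proves (c). ∎

### 3.5 Analysis of Privacy

Let $P_u$ be the distribution on rating rows that picks $M_w$ with probability $W_{uw}$. Consider two inputs that differ only in the record of $v$, with distributions $P_u$ and $P'_u$. Put $\tau_u=\mathrm{TV}(P_u,P'_u)$. The two inputs coincide after $v$ is deleted, so two applications of Theorem 3(c) give
$$\sum_{u\ne v}\tau_u^2\le4K^2/k.\tag{8}$$

**Theorem 4 (Privacy of DP-SN).** *For every metric space and $20\le k\le n-2$, DP-SN is jointly $(\epsilon,\delta)$-private.*

*Proof.* For $u\ne v$, the candidate set is the same in both inputs. The score $q(u,i)$ is the mean of a $[0,1]$-valued function under $P_u$, so it changes by at most $\tau_u$. By Theorem 1, corresponding draws for $u$ are $(2\lambda\tau_u,0)$-close given the earlier draws. By (8), the squares of these parameters sum to at most
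$$16m\lambda^2K^2/k=\epsilon^2/(4\ln(1/\delta)).$$
Apply Theorem 2. ∎

Sampling, which [1] applies to the whole population, can be applied to these neighbourhoods. This extends the guarantee to other tasks.

**Theorem 5 (Privacy with Sampling).** *Let $20\le k\le n-2$. For each user $u$, let $\mathcal B_u$ be an $(\epsilon_0,0)$-differentially private algorithm on $N$ rows, which may depend on the record of $u$. Independently for each $u$, draw $N$ independent rows from $P_u$ and give $u$ the output of $\mathcal B_u$ on them. This is jointly $(\epsilon,\delta)$-private if*
$$k\ge16K^2N^2(e^{\epsilon_0}-1)^2\ln(1/\delta)/\epsilon^2.$$

*Proof.* Fix $u\ne v$, an output event, and all but one of the rows. Let $\phi$ be the probability of the event as a function of the remaining row. Then $\sup\phi\le e^{\epsilon_0}\inf\phi$, so
$$\mathbb E_{P_u}\phi\le\mathbb E_{P'_u}\phi+\tau_u(\sup\phi-\inf\phi)
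\le\big(1+\tau_u(e^{\epsilon_0}-1)\big)\mathbb E_{P'_u}\phi.$$
The same holds with $P_u$ and $P'_u$ exchanged. Replacing the $N$ draws one at a time shows that the two outputs for $u$ are $(N(e^{\epsilon_0}-1)\tau_u,0)$-close. Now use (8) and Theorem 2. ∎

### 3.6 Analysis of Error

**Theorem 6 (Accuracy of DP-SN).** *Fix a user $u$, one of her $m$ draws, and $0<\beta<1$. Put*
$$\alpha=\frac{8K\sqrt{m\ln(1/\delta)}\,\ln(|I|/\beta)}{\epsilon\sqrt k}.$$

*(a) On every input, with probability at least $1-\beta$, the item drawn has quality within $\alpha$ of the best remaining candidate.*

*(b) Suppose that the rows are independent given the profiles, and that $\mathbb E[M_{wi}/R]=f_i(x_w)$ for $\Lambda$-Lipschitz functions $f_i$. With probability at least $1-2\beta$, the true preference $f_i(x_u)$ for the item drawn is within*
$$2(2+\eta)\Lambda r_k(u)+2\sqrt{\ln(2|I|/\beta)/k}+\alpha$$
*of the largest true preference among the remaining candidates.*

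*Proof.* Part (a) is Theorem 1. For (b), condition on the profiles, which determine the weights. Theorem 3(a) gives
$$|\mathbb Eq(u,i)-f_i(x_u)|\le(2+\eta)\Lambda r_k(u).$$
Theorem 3(b) gives $\sum_wW_{uw}^2\le2/k$. By Hoeffding's inequality [25],
$$\Pr[|q(u,i)-\mathbb Eq(u,i)|>t]\le2e^{-kt^2}.$$
Take a union bound over the items. Then apply the resulting estimate to the item drawn and to the best item, and use (a). ∎

The first two terms in (b) are, up to constants, the usual bias and sampling bounds for non-private nearest neighbours. The privacy term decreases with $k$ at the same rate as the sampling term.

### 3.7 Discussion on Quality Function

Cosine similarity is set aside in [1] because the similarity value has high sensitivity. Here the similarity only selects neighbours, and any metric will do. Examples are Euclidean distance, the angle between rating rows, the angle between centred rows, Jaccard distance between purchase sets, and edit distance between histories. Pearson correlation restricted to co-rated items does not give a metric, and it is not covered.

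The order $1/k$ in Theorem 3(c) is optimal. When $n=k+2$, any probability vectors satisfy $\sum_u\sum_vW_{uv}^2\ge n/(k+1)$. Since $\mathrm{TV}(W_u,W_u^{-v})\ge W_{uv}$, the sum in (c) is at least $1/(k+1)$ for some $v$.

## 4. LIMITS OF PROTECTION

### 4.1 Faithful Recommendation

To cover arbitrary algorithms, we use a requirement that does not mention weights. There are two items, $0$ and $1$. Each user rates one of them, her *favourite*, with $R$ and the other with $0$. Every user is given one of the two items.

**Definition 4 (Faithfulness).** A recommender for $n$ users is *$(k,c)$-faithful* on $\mathcal X$ if the following holds for every input, user $u$ and item $y$. If at most $k/8$ of the other users within distance $c\,r_k(u)$ of $u$ have a favourite different from $y$, then $u$ receives $y$ with probability at least $0.9$.

**Theorem 7 (Sufficient Neighbourhood Size).** *Let $k\le n-2$. On every metric space there is a jointly $(\epsilon,\delta)$-private, $(k,c)$-faithful recommender in each of these cases:*

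*(a) $c>2$ and $k\ge1600K^2\ln(1/\delta)/\epsilon^2$, where $\eta=\min(1,c-2)$;*

*(b) $c\ge1$ and $k\ge20\sqrt{n\ln(1/\delta)}/\epsilon$.*

*Proof.* For (a), use DP-SN with $m=1$ and both items as candidates. Then $\lambda\ge5$. The dissenting users have total weight at most $1/4$, so $y$ leads in quality by at least $1/2$. It is drawn with probability at least $1/(1+e^{-5/2})>0.9$.

Part (b) is the standard composition bound. Use $\lambda=5$ and uniform weights on the exact $k$ nearest neighbours, with ties broken by identifiers. Faithfulness follows as before. Replacing a record changes each other user's scores by at most $1/k$, so Theorem 2 applies with $\sum_j\epsilon_j^2\le100n/k^2$. ∎

**Theorem 8 (Necessary Neighbourhood Size).** *For every $n\ge3$ and $c\ge1$, there is a finite metric space $\mathcal X$ on which the following hold whenever $1\le k\le n/3$, $\epsilon\le1$ and $\delta\le1/(300ck)$.*

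*(a) Every jointly $(\epsilon,\delta)$-private, $(k,c)$-faithful recommender has $k\ge(1000c\epsilon)^{-2}$.*

*(b) If $c<2$, every such recommender has $k\ge\sqrt n/(1100\epsilon)$.*

*(c) No $(\epsilon,\delta)$-private billboard recommender is $(k,c)$-faithful.*

No bound on running time is assumed. The rest of this section proves Theorem 8.

### 4.2 The Inference Attack

We will choose random distances and then realize them by profiles. The other users' profiles must not reveal their distances to the victim. The next lemma arranges this.

**Lemma 4 (Oblivious Profiles).** *Let $\mathcal F$ be a finite family of finite metric spaces with labelled points. There is a finite metric space $\mathcal X$, together with a random isometric embedding of each member of $\mathcal F$ into $\mathcal X$, with the following property. The joint law of the images of any set of labels depends only on the distances among those labels.*

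*Proof.* Form the disjoint union of the members, with one sufficiently large distance between points of different members. Solecki's theorem [21] says that every finite metric space is contained in a finite metric space $\mathcal X$ such that each isometry between subsets of the former extends to an isometry of $\mathcal X$. Apply it to the union.

Embed each member by inclusion followed by a uniformly random isometry of $\mathcal X$. Two labelled tuples with equal distances differ by an isometry of $\mathcal X$, so their random images have the same law. ∎

Fix a positive integer $H\le3c$. The attack uses three kinds of participants.

- There are $2k$ *anchors*. Half have position $\theta=0$ and favourite $0$. The others have position $\theta=H$ and favourite $1$.
- There are $T$ *probes*, with independent uniform positions in $[0,H]$ and favourite $0$.
- Any remaining participants are *fillers*, with favourite $0$.

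For $x\ge0$, let $\langle x\rangle$ equal $\lfloor x\rfloor+1$ with probability $\psi(x)=\sin^2(\frac\pi2(x-\lfloor x\rfloor))$, and $\lfloor x\rfloor$ otherwise. This is the parametrization of Tardos [18]. The law of $\langle x\rangle$ is continuous and piecewise smooth in $x$. At a non-integer $x$, its Fisher information is
$$\frac{\psi'(x)^2}{\psi(x)(1-\psi(x))}=\pi^2.\tag{9}$$

We use two constructions. In both, the roundings are independent given the positions. A pair is *linked* if its distance is defined by rounding.

**Wide construction.** Let $H=\lfloor3c\rfloor$. Distinct participants $u,w$ that are anchors or probes are at distance $3+\langle|\theta_u-\theta_w|\rangle$. Fillers are at distance $H+3$ from everyone else.

Each linked distance lies between $2+|\theta_u-\theta_w|$ and $4+|\theta_u-\theta_w|$, which gives the triangle inequality among anchors and probes. A triangle containing a filler has two sides of the maximum length $H+3$. So this is a metric.

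**Narrow construction, for $c<2$.** Let $H=1$. A probe $p$ and an anchor $w$ are at distance $1+\langle|\theta_p-\theta_w|\rangle$. All other distances are $2$. This is a metric because every distance is $1$ or $2$.

In either construction, consider a probe at an endpoint of $[0,H]$. The $k$ anchors at that endpoint are at the minimum possible distance from it, namely $3$ or $1$. Its ball of radius $c\,r_k$ therefore contains no opposite anchor and no filler.

For given $n$ and $c$, only finitely many distance matrices occur in the applications below. Let $\mathcal X$ be the space given by Lemma 4 for all of them. Profiles are generated by drawing the positions, then the distances, and then the embedding. By Lemma 4 and the independence of the roundings:

> $(*)$ Given the positions, the profiles of all participants other than $w$ are jointly independent of the distances to $w$.

### 4.3 Analysis of the Attack

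**Lemma 5 (Few Probes Can Be Served).** *Let $\delta\le1/(300ck)$. In either construction, suppose that a randomized procedure computes a bit $f_p$ for each probe $p$ from the records. Let $F_p(x)$ be the mean of $f_p$ when $\theta_p$ is fixed to $x$. Suppose that the following hold for a fixed set $V$ of at most $3k$ participants.*

1. *$F_p(H)-F_p(0)\ge0.4$ for every probe $p$.*
2. *If $w\notin V$ is linked to $p$, then $f_p$ is computed without the profile of $w$.*
3. *For $w\in V$, replacing the profile of $w$ changes $(f_p)_{p\ne w}$ to an $(\epsilon,\delta)$-close vector.*

*Then $\sqrt T\le300\,ck\epsilon$.*

*Proof.* For a probe $p$ linked to $w$, define the score
$$S_{pw}=\frac{\partial}{\partial\theta_p}\ln\Pr[d(p,w)\mid\theta],$$
evaluated at the realized distance. Put $S_{pw}=0$ otherwise. Fix $w$. For almost every $\theta$, the scores $(S_{pw})_p$ are conditionally independent. They have mean zero and, by (9), variance at most $\pi^2$.

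The bit $f_p$ depends on the positions only through the distance matrix. Thus $\mathbb E[f_p\mid\theta]$ is continuous and piecewise smooth in $\theta_p$, with derivative $\sum_w\mathbb E[f_pS_{pw}\mid\theta]$. Integration gives
$$\sum_w\mathbb E[f_pS_{pw}]=\frac{F_p(H)-F_p(0)}{H}\ge\frac{0.4}{3c}.\tag{10}$$
The terms with $w\notin V$ vanish, by condition 2 and $(*)$.

Now fix $w\in V$. Let $f'$ be the bits obtained when the profile of $w$ is replaced by a fixed point $x_0\in\mathcal X$. Keeping the original scores, put
$$X=\sum_{p\ne w}f_pS_{pw},\qquad Y=\sum_{p\ne w}f'_pS_{pw},\qquad B=\sum_{p\ne w}|S_{pw}|.$$
By $(*)$, $f'$ is independent of these scores given $\theta$. Hence $\mathbb EY=0$ and $\mathbb E|Y|\le\pi\sqrt T$. Also $\mathbb EB\le\pi T$.

Given the positions and all original profiles, $X$ and $Y$ are $(\epsilon,\delta)$-close and bounded by $B$ in absolute value. Integrating their tail probabilities and then averaging gives
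$$\mathbb EX^+\le e^\epsilon\,\mathbb EY^++\delta\,\mathbb EB,\qquad
\mathbb EX^-\ge e^{-\epsilon}\,\mathbb EY^--\delta\,\mathbb EB.$$
Since $e^\epsilon-1\le2\epsilon$, it follows that
$$\mathbb EX\le\mathbb EY+(e^\epsilon-1)\mathbb E|Y|+2\delta\,\mathbb EB\le2\pi(\epsilon\sqrt T+\delta T).$$

Sum this over $w\in V$, and sum (10) over the probes. We obtain
$$\frac{0.4\,T}{3c}\le6\pi k(\epsilon\sqrt T+\delta T).$$
Because $6\pi k\delta\le0.063/c$, this implies $0.07\sqrt T\le6\pi ck\epsilon$, which proves the lemma. ∎

*Proof of Theorem 8.* (a) Use the wide construction with $T=\lfloor k/8\rfloor+1\le k$, adding fillers to reach $n$ users. Let $f_p$ be the item given to $p$, and let $V$ consist of the anchors and probes.

A probe at an endpoint has at most $T-1\le k/8$ dissenters in its ball. Faithfulness therefore gives $F_p(0)\le0.1$ and $F_p(H)\ge0.9$. Condition 2 is vacuous, and condition 3 is joint privacy. Lemma 5 gives $\sqrt{k/8}\le300ck\epsilon$, which implies (a).

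(b) Use the narrow construction with $T=n-2k\ge n/3$. Let $f_p$ be the item given to $p$, and let $V$ be the anchors. The only other users in the ball of a probe at an endpoint are the anchors at that endpoint. The three conditions hold as before, so $\sqrt{n/3}\le600k\epsilon$.

(c) Use the wide construction with $n-2k-1$ fillers and a fixed integer $T>(100cn)^2$. Run the billboard algorithm on the anchors, the fillers, and one last user with profile $x_0$ and favourite $0$. The probes are not part of this input. Let $f_p$ be the item that the last user would compute from the published object if she held the record of $p$.

Suppose that $p$ is at an endpoint. If its record actually replaced the last record in the input, faithfulness would bound the probability of the wrong item by $0.1$. Privacy of the published object bounds this probability in our experiment by $0.1e^\epsilon+\delta\le0.3$. So condition 1 holds.

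Take $V$ to be the anchors. Condition 2 holds because $f_p$ uses no other probe. Condition 3 holds because the published object is private. Lemma 5 gives $\sqrt T\le300ck\epsilon\le100cn$, contradicting the choice of $T$. ∎

## 5. CONCLUSION

With stretch above $2$, all users of a nearest-neighbour recommender can be served in one batch at a privacy cost independent of their number and of the metric space. For worst-case metrics and small $\delta$, the required neighbourhood size is optimal up to a factor $O_c(\ln(1/\delta))$, and it jumps to order $\sqrt n$ when the stretch falls below $2$. In the same setting, no published private model gives the guarantee. This is a precise sense in which Zhu and Sun were right to place the privacy mechanism inside the recommendation procedure.

The results are theoretical, and the constants are large and have not been optimized. The case of stretch exactly $2$ remains open. So does the case of users who arrive over time and must be answered immediately.

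## 6. REFERENCES

[1] X. Zhu, Y. Sun. Differential privacy for collaborative filtering recommender algorithm. 2016. doi:10.1145/2875475.2875483.

[2] J. Calandrino, A. Kilzer, A. Narayanan, E. Felten, V. Shmatikov. "You might also like:" Privacy risks of collaborative filtering. IEEE Symposium on Security and Privacy, 2011.

[3] F. McSherry, I. Mironov. Differentially private recommender systems. KDD, 2009.

[4] T. Zhu et al. Differential privacy for neighborhood-based collaborative filtering. ASONAM, 2013.

[5] P. Müllner, E. Lex, M. Schedl, D. Kowald. ReuseKNN: Neighborhood reuse for differentially-private KNN-based recommendations. arXiv:2206.11561.

[6] C. Dwork, V. Feldman. Privacy-preserving prediction. COLT, 2018.

[7] Y. Zhu, X. Yu, M. Chandraker, Y.-X. Wang. Private-kNN: Practical differential privacy for computer vision. CVPR, 2020.

[8] Y. Zhu, X. Zhao, C. Guo, Y.-X. Wang. "Private prediction strikes back!" Private kernelized nearest neighbors with individual Rényi filter. arXiv:2306.07381.

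[9] M. Naor, K. Nissim, U. Stemmer, C. Yan. Private everlasting prediction. NeurIPS, 2023.

[10] A. Andoni, P. Indyk, S. Mahabadi, S. Narayanan. Differentially private approximate near neighbor counting in high dimensions. NeurIPS, 2023.

[11] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: Practical differentially private aggregation. ICML, 2022.

[12] M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: Incentives and privacy. ITCS, 2014.

[13] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC, 2014.

[14] M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, J. Ullman. Privacy in metalearning and multitask learning: Modeling and separations. arXiv:2412.12374.

[15] Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.

[16] C. Stone. Consistent nonparametric regression. Annals of Statistics 5, 1977.

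[17] W.-Y. Day, N. Li, M. Lyu. Publishing graph degree distribution with node differential privacy. SIGMOD, 2016.

[18] G. Tardos. Optimal probabilistic fingerprint codes. STOC, 2003.

[19] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[20] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[21] S. Solecki. Extending partial isometries. Israel Journal of Mathematics 150, 2005.

[22] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

[23] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[24] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[25] W. Hoeffding. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 1963.
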